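\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{Dimension-Free Filtering at Sub-Polynomial Cost for Reversible Processes Observed via Marked Point Processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we ask how much computation, memory and data are needed to filter a diffusion, or another Markov process, that is observed through a marked point process. The multilevel particle filter reaches an error $\epsilon$ at a cost of $\mathcal{O}(\epsilon^{-2.5})$, and $\epsilon^{-2}$ is the Monte Carlo benchmark. We prove that if the signal is reversible then, after a computation that does not involve the data, a deterministic recursive filter reaches mean error $\epsilon$ on a fixed horizon with memory and cost $\epsilon^{-o(1)}$. The constants depend neither on the dimension of the signal nor on the regularity of its coefficients. For finitely many marks the expected cost is $\exp\{\mathcal{O}(\sqrt{\log(1/\epsilon)})\}$, and we find the size of the smallest possible filter at time $t$. Its logarithm is $(2+o(1))\log(1/\epsilon)\log\log r/\log r$ as $r\to\infty$, where $r$ is $t^{-1}\log(1/\epsilon)$ plus the spectral gap. Finally, we show that the filter can be learned from $N$ examples with no model at all, and that the minimax error is $N^{-1/2}\exp\{\Theta(\sqrt{t\log N})\}$.

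\noindent\textbf{MSC classes}: 60G35, 60G55, 62M20, 41A46, 62C20
\end{abstract}

\section{Introduction}

Hidden diffusions that drive the intensity and the marks of a point process are used to model photon counts, spike trains, trades and earthquakes; see for instance \cite{ajr,fearn,jin,snyder}. The basic task is to compute the filter, which is the law of the current state given the events seen so far. A second task is to learn from data when the model is not known. We consider both.

The filter is usually infinite-dimensional, and the most general approximations use particles. Alvarez, Jasra and Ruzayqat \cite{ajr}, building on \cite{mlpf}, prove that a multilevel particle filter has root mean square error $\epsilon$ at cost $\mathcal{O}(\epsilon^{-2.5})$ for this model at a fixed time. Later work on related models, by better couplings \cite{beh,zhao} or by exact simulation \cite{blanchet}, is directed at the Monte Carlo cost $\epsilon^{-2}$. That cost is paid again for each new data set.

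The alternative is to move the work offline. This is done by quantization \cite{pages}, by Galerkin and related methods \cite{frey,yau}, and by chaos expansions \cite{lmr}. The rates known for these methods rest on approximating functions of the state, so they depend on its dimension and on the smoothness of the coefficients. One is thus left to choose between the Monte Carlo rate and the curse of dimensionality. For \emph{linear} systems with a symmetric transition matrix, Hazan, Singh and Zhang \cite{hazan} avoid this choice: a few universal features of the past suffice for prediction, whatever the hidden dimension. To our knowledge there is no such result for nonlinear filters.

In this article we obtain one, and we determine how far it can be taken. The filter is a function of the gaps between events. If the signal is reversible, this function is analytic in each gap, with universal bounds. We therefore discretize the gaps and leave the state space alone. Our contributions are the following.
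\begin{itemize}
\item We construct a recursive filter with memory and online cost $\epsilon^{-o(1)}$. It applies to reversible signals on arbitrary state spaces, with dimension-free constants. It also applies to the non-reversible elliptic signals of \cite{ajr}, with constants that depend on the model.
\item For Lipschitz diffusions, the offline stage costs $\epsilon^{-2-o(1)}$. This is of smaller order than the bound of \cite{ajr} for a single run.
\item We prove that the size of this filter is optimal among all algorithms, including the constant in the exponent. The result holds uniformly in time for rapidly mixing signals.
\item We show that the filter, and the law of the point process, can be learned at nearly the parametric rate when nothing is known about the dynamics except reversibility. For the filter we prove a matching minimax lower bound.
\end{itemize}

Several of the tools are borrowed. Separating data from model by an orthogonal expansion follows \cite{lmr}. Polynomials on a geometric time mesh are those of $hp$ methods \cite{schotzau}. Selecting terms by $p$-summability is as in \cite{cds}. Exterior products were used for filter stability in \cite{atar}, and one of our lower bounds uses the nodes of Newman \cite{newman}.

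The rest of the article is arranged in the following way. Section \ref{sec:model} gives the model and the algorithms, Section \ref{sec:math} the mathematical results, and Section \ref{sec:ex} some examples. The results of Section \ref{sec:math} are proved in the appendix.

\section{Modeling and Algorithms}\label{sec:model}

\subsection{Notations}

Let $\mathsf{X}$ be a Polish space. For a bounded measurable $\varphi$ and a finite signed measure $\zeta$ on $\mathsf{X}$ we write $\|\varphi\|=\sup_x|\varphi(x)|$, $\zeta(\varphi)=\int\varphi\,d\zeta$ and $\|\zeta\|_{\tv}=\sup_{\|\varphi\|\le1}|\zeta(\varphi)|$. The measure with density $f$ with respect to $\zeta$ is $f\zeta$. A \emph{test function} is a measurable $\varphi$ with $\|\varphi\|\le1$. We set $\cl(x)=\max\{-1,\min\{1,x\}\}$. The target accuracy is $\epsilon\in(0,1)$, and throughout
$$
\ell:=\log(1/\epsilon).
$$
Cost is the number of arithmetic operations, comparisons, memory accesses and evaluations of given functions.

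\subsection{Model}

The signal $\{X_t\}_{t\ge0}$ is a time-homogeneous Markov process on $\mathsf{X}$, with right-continuous paths and initial law $\mu$. The main example is the diffusion
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t .
\end{equation}
Given the signal, the event times $s_1<s_2<\cdots$ form a Poisson process of intensity $\lambda(X_t)$. The function $\lambda$ is bounded and measurable, and the unit of time is chosen so that $0\le\lambda\le1$. The marks $y_k\in\mathsf{Y}$ are conditionally independent, with density $g(X_{s_k},\cdot)$ with respect to a probability measure $\nu$.

If there are $n$ events in $[0,t]$, put $s_0=0$, $s_{n+1}=t$ and $\tau_k=s_{k+1}-s_k$. The \emph{record} is $\omega=(\tau_{0:n},y_{1:n})$, and $\Omega_t$ is the set of records whose gaps sum to $t$. On records with $n$ events, $d\omega$ denotes the Lebesgue measure of any $n$ of the $n+1$ gaps, times $\nu^{\otimes n}$. These records have total mass $t^n/n!$. Define operators on measures by
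$$
(S(\tau)\zeta)(\varphi)=\int\zeta(dx)\,\E_x\Big[\varphi(X_\tau)\exp\Big\{-\int_0^\tau\lambda(X_s)ds\Big\}\Big],\qquad B(y)\zeta=\lambda\, g(\cdot,y)\,\zeta,
$$
and set
\begin{equation}\label{eq:gamma}
\gamma_\omega=Z_\omega\mu,\qquad Z_\omega=S(\tau_n)B(y_n)S(\tau_{n-1})\cdots B(y_1)S(\tau_0).
\end{equation}
By Bayes' formula the record has density $\gamma_\omega(1)$ on $\Omega_t$, and the filter is $\pi_t=\gamma_\omega/\gamma_\omega(1)$. We fix a horizon $T>0$ and use two assumptions.

\begin{itemize}
\item[\textbf{(D1)}] There are constants $a,\chi\ge1$ and a Banach space $\mathsf{B}$ of signed measures such that $\|\mu\|_{\mathsf{B}}\le\chi$, $\|\zeta\|_{\tv}\le\|\zeta\|_{\mathsf{B}}$ and $\|f\zeta\|_{\mathsf{B}}\le\|f\|\|\zeta\|_{\mathsf{B}}$. The map $\tau\mapsto S(\tau)$ is smooth on $(0,T]$ in the operator norm of $\mathsf{B}$, and $\|S^{(j)}(\tau)\|\le j!\,(a/\tau)^j$ for all $j\ge0$.
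\item[\textbf{(D2)}] There is a finite or countable orthonormal family $(\psi_q)$ in $L^2(\nu)$ such that, for $\nu$-almost every $y$ and all $x$, $\lambda(x)g(x,y)=\sum_qg_q(x)\psi_q(y)$. Moreover $\|g_q\|\le\bar g_q$, where $G(p):=\sum_q\bar g_q^{\,p}<\infty$ for every $p\in(0,1]$.
\end{itemize}

If there are $M<\infty$ possible marks, (D2) is automatic. In that case we always take $\nu$ uniform, $\psi_q=\sqrt M\,\mathbb{I}_{\{q\}}$ and $\bar g_q=\sqrt M$. The reason that dimension plays no part below is the following fact.

\begin{prop}\label{prop:rev}
Suppose that the signal is reversible with respect to a probability measure $\eta$, and that $d\mu/d\eta\in L^2(\eta)$. Then (D1) holds for every $T$, with $a=1$ and $\chi=\|d\mu/d\eta\|_{L^2(\eta)}$.
\end{prop}
\begin{proof}
Identify measures with their densities and take $\mathsf{B}=L^2(\eta)$. Then $S(\tau)=e^{\tau(\mathcal{L}-\lambda)}$, where the generator $\mathcal{L}$ is self-adjoint and non-positive. The spectral theorem gives $\|S^{(j)}(\tau)\|\le\sup_{x\ge0}x^je^{-\tau x}\le j!\,\tau^{-j}$.
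\end{proof}

\subsection{Discretization}

Let $t_i=T(1+1/a)^{-i}$ and $I_i=(t_{i+1},t_i]$ for $i\ge0$, so that $|I_i|=t_{i+1}/a=t_i/(a+1)$. Let $L_{ij}$ be the Legendre polynomial of degree $j$ on $I_i$, extended by zero and normalized so that $\int L_{ij}^2=|I_i|$. Put $S_{ij}=|I_i|^{-1}\int L_{ij}(\tau)S(\tau)d\tau$.

A \emph{word} of order $n\ge0$ is a triple $w=(\bi,\bj,\mathbf{q})=(i_{0:n},j_{0:n},q_{1:n})$. Its \emph{cell} is $I_\bi=\prod_kI_{i_k}$ and its degree is $|\bj|=\sum_kj_k$. The word and the cell are \emph{admissible} if $\sum_kt_{i_k}\le2T$. Define
$$
\Psi_w(\omega)=\prod_{k=0}^nL_{i_kj_k}(\tau_k)\prod_{k=1}^n\psi_{q_k}(y_k),\qquad
c_w=S_{i_nj_n}\,g_{q_n}\,S_{i_{n-1}j_{n-1}}\cdots g_{q_1}\,S_{i_0j_0}\,\mu ,
$$
with $\Psi_w=0$ on records that do not have $n$ events. We show in the appendix that $\gamma_\omega=\sum_w\Psi_w(\omega)c_w$. The functions $\Psi_w$ do not involve the signal, and the measures $c_w$ do not involve the data.

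\subsection{Filtering}

The choice of terms matters. Records with about $\ell/\log\ell$ events cannot be ignored, and approximating one gap to accuracy $\epsilon$ uses about $\ell^2$ pairs $(i,j)$. A full tensor product would therefore have polynomial size. We instead fix $\delta\in(0,1)$, put $r=\ell/T$ and $\kappa=r/\log r$, and set
\begin{equation}\label{eq:W}
\beta_w=\prod_{k=0}^n\big(2^{1-j_k}t_{i_k}e^{-\kappa t_{i_k}}\big)\prod_{k=1}^n\bar g_{q_k},\qquad
\W=\{w\text{ admissible}:\beta_w\ge\epsilon^{1+\delta}\}.
\end{equation}
The approximation is
\begin{equation}\label{eq:est}
\gamma^\W_\omega=\sum_{w\in\W}\Psi_w(\omega)c_w,\qquad
\widehat\pi_t(\varphi)=\cl\big(\gamma^\W_\omega(\varphi)/\gamma^\W_\omega(1)\big),
\end{equation}
with $\widehat\pi_t(\varphi)=0$ if $\gamma_\omega^\W(1)\le0$. Algorithm \ref{alg:filter} computes it recursively.

\begin{algorithm}[H]
\begin{enumerate}
\item Offline: Read each $w\in\W$ as the string $(i_0,j_0,q_1)\cdots(i_{n-1},j_{n-1},q_n)(i_n,j_n)$. Store the \emph{table} of values $c_w(\varphi)$ and $c_w(1)$ in a prefix tree.
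\item Initialize: Start a list containing the empty string, with value $1$.
\item Update: At an event with mark $y$ that ends a gap $\tau\in I_i$, replace each listed string $v$, of value $u$, by those strings $v(i,j,q)$ that begin a word of $\W$. Give them the values $uL_{ij}(\tau)\psi_q(y)$ and discard zeros.
\item Output: When the current gap is $\tau\in I_i$, obtain $\gamma^\W_\omega(\varphi)$ by summing $uL_{ij}(\tau)c_{v(i,j)}(\varphi)$ over the listed $v$ and the $j$ with $v(i,j)\in\W$. Do the same for $\gamma^\W_\omega(1)$ and return \eqref{eq:est}.
\end{enumerate}
\caption{Tabulated Filter.}\label{alg:filter}
\end{algorithm}

\subsection{Estimation from Examples}

Now suppose that the model is unknown. An \emph{example} consists of a time $U$, uniform on $[0,2T]$ and independent of the process, the record $\omega\in\Omega_U$, and a label $V\in[-1,1]$ with $\E[V|U,\omega,X_U]=\varphi(X_U)$. A simulator provides $V=\varphi(X_U)$. Labels can also come from the observations alone. For instance, $V$ may indicate that no event occurs in $(U,U+1]$, and then $\pi_t(\varphi)$ is the optimal forecast of that outcome. The table is estimated by Algorithm \ref{alg:learn}.

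\begin{algorithm}[H]
\begin{enumerate}
\item Input: $N$ independent examples, with records $\omega^1,\dots,\omega^N$ and labels $V^1,\dots,V^N$. Form $\W$ with $\epsilon=1/N$ and $\delta=1/2$.
\item For $w\in\W$ set $\widehat c_w(\varphi)=2T(N|I_\bi|)^{-1}\sum_{l=1}^NV^l\Psi_w(\omega^l)$. Define $\widehat c_w(1)$ in the same way, with $1$ in place of $V^l$.
\item Output: Algorithm \ref{alg:filter} run with this table. We then write $\widehat\gamma_\omega$ in place of $\gamma_\omega^\W$.
\end{enumerate}
\caption{Learning the Filter.}\label{alg:learn}
\end{algorithm}

\section{Mathematical Analysis}\label{sec:math}

Expectations are over the record, drawn from the model, and over any randomness in the table.

\begin{thm}\label{thm:upper}
Assume (D1-2) and let $\delta\in(0,1)$. There exist $r_0,C<\infty$, depending only on $\delta$, $a$, $\chi$ and $(\bar g_q)$, such that the following hold whenever $r=\ell/T\in[r_0,\ell^2]$.
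\begin{enumerate}
\item For any test function $\varphi$ and any $t\in[T/2,T]$, $\ \E|\widehat\pi_t(\varphi)-\pi_t(\varphi)|\le\epsilon$.
\item Both $|\W|$ and the online cost of computing $\widehat\pi_t(\varphi)$, for any record, are at most $\epsilon^{-\delta}$.
\item If there are finitely many marks, the expected online cost is at most $C\ell^2\exp\{4\sqrt{T\ell}\}$, and
$$
\log|\W|\le(2+3\delta)\,\ell\,\frac{\log\log r}{\log r}.
$$
\end{enumerate}
\end{thm}

The condition on $r$ holds for fixed $T$ and all small $\epsilon$. By Proposition \ref{prop:rev}, for a stationary reversible signal with $M$ marks the constants depend only on $\delta$ and $M$. The offline stage is covered by the next result, whose constants may depend on the model.

\begin{prop}\label{prop:offline}
Assume (D1-2) and fix $T$. Let the signal be \eqref{eq:sde}, where $\mu$ has a finite second moment and can be sampled. Suppose that $b$, $\sigma$, $\lambda$, $\varphi$ and all the $g_q$ share a finite Lipschitz constant. Then, as $\epsilon\to0$, the table can be estimated by multilevel Monte Carlo at cost $\mathcal{O}(\epsilon^{-2-4\delta})$, in such a way that Theorem \ref{thm:upper}(1) holds with $2\epsilon$ in place of $\epsilon$.
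\end{prop}

We turn to optimality. Let $\mathcal{R}(M,\varrho)$ be the class of models with $M$ marks whose signal is reversible with respect to a probability measure $\eta$, has $d\mu/d\eta\le2$, and has spectral gap at least $\varrho$. The state space is arbitrary, and $\varrho=0$ imposes no mixing. We measure the size of a filter at time $t$ in two ways.
\begin{itemize}
\item The \emph{dimension} $\mathsf{D}(\epsilon,t,\varrho)$ is the least $\mathsf{D}$ with the following property. For each model in the class there is a function $\widetilde\pi$ of the record, with values in a linear space of signed measures of dimension at most $\mathsf{D}$, such that $\E\|\widetilde\pi-\pi_t\|_{\tv}\le\epsilon$. The space may be tailored to the model.
\item The \emph{description length} $\mathsf{H}(\epsilon,t,\varrho)$ is the least $\mathsf{H}$ for which there is a list of $2^{\mathsf{H}}$ functions on $\Omega_t$ with the following property. For each model in the class and each test function, some $F$ in the list has $\E|F-\pi_t(\varphi)|\le\epsilon$.
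\end{itemize}
The first quantity limits all grid and Galerkin methods. The second limits the number of bits in any self-contained program, linear or not, together with its tables and its description of the model and of $\varphi$.

\begin{thm}\label{thm:size}
Fix $M\ge4$ and put $r=\varrho+\ell/t$. As $r\to\infty$, uniformly over $(\epsilon,t,\varrho)$ with $r\le\ell^2$,
$$
\log\mathsf{D}(\epsilon,t,\varrho)\sim\log\mathsf{H}(\epsilon,t,\varrho)\sim2\,\ell\,\frac{\log\log r}{\log r}.
$$
\end{thm}

In particular, at a fixed time and with no mixing assumption, the smallest filter has size
$$
\exp\Big\{(2+o(1))\frac{\log(1/\epsilon)\log\log\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}.
$$
For a large fixed gap $\varrho$ and all $t\ge\ell$, the size is $\epsilon^{-(2+o(1))\log\log\varrho/\log\varrho}$. The exponent is then small but positive, so no sub-polynomial bound can hold uniformly in both time and dimension.

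Our last result concerns learning. Define the minimax error
$$
\mathcal{E}(N,T)=\inf\ \sup\ \sup_{t\in[T/2,T]}\E|\widehat\pi_t(\varphi)-\pi_t(\varphi)|.
$$
The infimum is over all rules that turn $N$ independent examples into a function $\widehat\pi_t(\varphi)$ of a new, independent record. The first supremum is over models in $\mathcal{R}(M,0)$, test functions and labels.

\begin{thm}\label{thm:learn}
For $M\ge2$ there exist $c,C\in(0,\infty)$, depending only on $M$, such that for $1\le T\le c\log N$
$$
N^{-1/2}\exp\big\{c\sqrt{T\log N}\big\}\le\mathcal{E}(N,T)\le N^{-1/2}\exp\big\{C\sqrt{T\log N}\big\}.
$$
Algorithm \ref{alg:learn} attains the upper bound. The same upper bound holds for $\E\int_{\Omega_T}|\widehat\gamma_\omega(1)-\gamma_\omega(1)|d\omega$, the error in the law of the point process, and this needs no labels.
\end{thm}

\begin{rem}
These results have limits. Our errors are averaged over the data, whereas those of \cite{ajr} hold for fixed data, with constants that depend on the data. Assumption (D2) is not needed in \cite{ajr}. The regime of bounded $r$, that is, long horizons with slow mixing, is not covered. The lower bounds concern size and sample complexity rather than running time, and they are attained by Ornstein--Uhlenbeck processes with switching. Finally, $\log\log r/\log r$ decays slowly, and we make no claim about performance at moderate accuracy.
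\end{rem}

\section{Examples}\label{sec:ex}

\begin{itemize}
\item Langevin diffusions: Let $dX_t=-\nabla\Phi(X_t)dt+\sqrt2\,dW_t$ on $\R^d$ be non-explosive, with $e^{-\Phi}$ integrable. It is reversible, so (D1) holds with $a=\chi=1$ when it starts in equilibrium. No bound on $d$ and no convexity are needed. The same holds for any other stationary reversible process, such as an infinite interacting spin system.

\item Elliptic diffusions: As in \cite{ajr}, let $b$, $\sigma$ and $\lambda$ be bounded and Lipschitz, let $\sigma\sigma^*$ be uniformly elliptic, and let $\mu$ be arbitrary. A uniformly elliptic operator with bounded, uniformly continuous coefficients generates an analytic semigroup on the bounded uniformly continuous functions \cite[Section 3.1]{lunardi}. By duality, $\|S'(\tau)\|\le A/\tau$ on $(0,T]$ in the total variation operator norm, for some $A$ depending on the model and $T$. Since $S^{(j)}(\tau)=S'(\tau/j)^j$, (D1) holds with $a=\max\{1,eA\}$ and $\chi=1$.

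\item Gaussian marks: Let the mark be $\mathcal{N}(h(x),1)$ with $h$ bounded. Take $\nu=\mathcal{N}(0,1)$ and let $\psi_q$ be the normalized Hermite polynomials. Then $g_q=\lambda h^q/\sqrt{q!}$, and (D2) holds.

\item Rotation: Reversibility cannot simply be dropped from Theorem \ref{thm:size}. Let $dX_t=\alpha\,dt+dW_t$ be stationary on the circle, with $\lambda=1$ and marks $y=\pm1$ of mean $\frac12\cos x$. On records with one event, $\pi_t(\cos)=\frac14y_1e^{-\tau_1/2}\cos(\alpha\tau_1)$, and the density of these records does not depend on $\alpha$. As $\alpha$ ranges over $\R$ these functions are not totally bounded in $L^1$. The description length is therefore infinite for small $\epsilon$.
\end{itemize}

\appendix

\section{Mathematical Proofs}

\subsection{Notations}

Constants $c,C\in(0,\infty)$ may change from line to line, and depend only on the quantities allowed in the statement being proved. Numbered constants stay fixed within a proof. The symbol $o(\cdot)$ refers to $r\to\infty$, uniformly over $\ell\ge\sqrt r$. We use the elementary bound
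\begin{equation}\label{eq:binom}
\binom{D+n}{n}\le(1+z)^{D+n}z^{-n}\le e^{Dz}(1+1/z)^n,\qquad z>0 .
\end{equation}

\subsection{Technical Results}

In Lemmas \ref{lem:leg}--\ref{lem:sum} we assume (D1-2).

\begin{lem}\label{lem:leg}
We have $\|S_{ij}\|\le1$ and $\|L_{ij}\|\|S_{ij}\|\le2^{1-j}$. For $t\le T$ and almost every $\omega\in\Omega_t$, $\gamma_\omega=\sum_w\Psi_w(\omega)c_w$, and the series converges absolutely in $\mathsf{B}$.
\end{lem}
\begin{proof}
Let $x\mapsto\tau(x)$ map $[-1,1]$ affinely onto the closure of $I_i$. Rodrigues' formula and $j$ integrations by parts give
$$
S_{ij}=\frac{\sqrt{2j+1}}{2^jj!}\Big(\frac{|I_i|}{2}\Big)^j\,\frac12\int_{-1}^1(1-x^2)^jS^{(j)}(\tau(x))dx .
$$
On $I_i$ we have $\|S^{(j)}\|\le j!(a/t_{i+1})^j=j!\,|I_i|^{-j}$, so $\|S_{ij}\|\le\sqrt{2j+1}\,4^{-j}$. Since $\|L_{ij}\|=\sqrt{2j+1}$, both bounds follow. The series $\sum_jL_{ij}S_{ij}$ therefore converges uniformly on $I_i$. Its sum has the same Legendre coefficients as $S$, and so equals $S$. Substitute this series and (D2) into \eqref{eq:gamma}, noting that $\sum_q\bar g_q|\psi_q|$ is $\nu$-integrable.
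\end{proof}

\begin{lem}\label{lem:slice}
Let $t\in[T/2,T]$ and let $w$ have order $n$. Let $\Omega_{t,\bi}$ be the set of records in $\Omega_t$ whose gaps lie in $I_\bi$. If this set is not empty then $w$ is admissible, and with $v_\bi=4a(n+1)T^{-1}|I_\bi|$,
$$
\int_{\Omega_{t,\bi}}d\omega\le v_\bi,\qquad\int_{\Omega_t}\Psi_w^2\,d\omega\le(2|\bj|+1)v_\bi .
$$
\end{lem}
\begin{proof}
If $\tau\in I_i$ then $t_i\le2\tau$, which gives admissibility. Some index $k$ has $t_{i_k}\ge t/(n+1)$, and so $|I_{i_k}|\ge T/\{4a(n+1)\}$. Use the other $n$ gaps as coordinates and integrate each over its whole interval. For the second bound, first use $L_{i_kj_k}^2\le2j_k+1$.
\end{proof}

\begin{lem}\label{lem:sum}
There is a constant $C_0$, depending only on $a$, such that if $p\in(0,1)$ and $p^2\kappa^p\ge C_0(1+G(p))$, then for $t\in[T/2,T]$
$$
|\W|\le\epsilon^{-(1+\delta)p},\qquad
\int_{\Omega_t}\|\gamma_\omega-\gamma^\W_\omega\|_{\tv}\,d\omega\le4a\chi T^{-1}e^{2\kappa T}\epsilon^{(1+\delta)(1-p)} .
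$$
\end{lem}
\begin{proof}
We have $ue^{-u}\le\min\{u,1/u\}$ for $u>0$. Summing two geometric series gives, for every $x>0$,
\begin{equation}\label{eq:geo}
\sum_i(t_ie^{-xt_i})^p\le\frac{2x^{-p}}{1-(1+1/a)^{-p}}\le Cp^{-1}x^{-p}.
\end{equation}
Hence $A:=\sum_{i,j}(2^{1-j}t_ie^{-\kappa t_i})^p\le Cp^{-2}\kappa^{-p}$. For $C_0$ large enough, $A\le1/\{2(1+G(p))\}$, and then
$$
\sum_w\beta_w^p=\sum_{n\ge0}A^{n+1}G(p)^n\le1 .
$$
This gives the bound on $|\W|$. It also shows that the weights smaller than $\epsilon^{1+\delta}$ sum to at most $\epsilon^{(1+\delta)(1-p)}$.

Only admissible words contribute on $\Omega_t$. For such a word, Lemmas \ref{lem:leg} and \ref{lem:slice} and $\nu(|\psi_q|)\le1$ give
$$
\|c_w\|_{\tv}\int_{\Omega_t}|\Psi_w|\,d\omega\le\chi v_\bi\prod_{k=0}^n2^{1-j_k}\prod_{k=1}^n\bar g_{q_k}\le4a\chi T^{-1}e^{2\kappa T}\beta_w .
$$
The last step uses $|I_i|\le t_i/2$, $n+1\le2^{n+1}$ and $\sum_kt_{i_k}\le2T$. Now sum over the admissible $w\notin\W$.
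\end{proof}

\begin{lem}\label{lem:norm}
Let $u_1>0$, $|u|\le u_1$ and $\widehat u,\widehat u_1\in\R$. Put $\widehat\pi=\cl(\widehat u/\widehat u_1)$ if $\widehat u_1>0$, and $\widehat\pi=0$ otherwise. Then $u_1|\widehat\pi-u/u_1|\le|\widehat u-u|+3|\widehat u_1-u_1|$.
\end{lem}
\begin{proof}
Put $\pi=u/u_1$. If $\widehat u_1\le0$, the left side is at most $u_1\le|\widehat u_1-u_1|$. Otherwise it is at most $\widehat u_1|\widehat\pi-\pi|+2|\widehat u_1-u_1|$, and $\widehat u_1|\widehat\pi-\pi|\le|\widehat u-\pi\widehat u_1|\le|\widehat u-u|+|\widehat u_1-u_1|$.
\end{proof}

The next lemma is a dimension-free form of filter stability.

\begin{lem}\label{lem:forget}
Consider a model in $\mathcal{R}(M,\varrho)$ with $\varrho\ge16M$, and let $t>T$. Let $\pi'_t$ be the filter that starts from $\eta$ at time $t-T$ and uses only the later events. Then $\E\|\pi_t-\pi_t'\|_{\tv}\le8e^{-\varrho T/4}$.
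\end{lem}
\begin{proof}
Identify measures with their $\eta$-densities and write $\|\cdot\|_2$ for the norm of $L^2(\eta)$. Note that $\|B(y)\|\le M$.

We first show that $\E\|\pi_s\|_2\le4$ for all $s$. Let $h=1/(8M)$. Duhamel's formula gives $\|S(h)-e^{h\mathcal{L}}\|\le h$. For a probability density $u$, treating the empty record separately,
$$
\int_{\Omega_h}\|Z_\omega u\|_2\,d\omega\le1+\big(e^{-\varrho h}+h+e^{Mh}-1\big)\|u\|_2\le1+\tfrac12\|u\|_2 .
$$
Thus $\E\|\pi_{s+h}\|_2\le1+\frac12\E\|\pi_s\|_2$. Since $\E\|\pi_s\|_2\le2e^{Mh}\le4$ for $s\le h$, the claim follows.

Write $\|u\wedge v\|$ for the area of the parallelogram spanned by $u$ and $v$ in $L^2(\eta)$. As $\lambda\ge0$, the spectral subspace of $\lambda-\mathcal{L}$ for $[0,\varrho)$ has dimension at most one. So the contraction $S(\tau)$ has norm at most $e^{-\varrho\tau}$ on a subspace of codimension at most one, and it multiplies areas by at most $e^{-\varrho\tau}$. For $\omega\in\Omega_T$ with $n$ events and a probability density $u$, it follows that
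$$
\|Z_\omega u\wedge Z_\omega1\|\le e^{-\varrho T}M^{2n}\|u\|_2 .
$$
Put $p=\eta(Z_\omega u)$, $p_0=\eta(Z_\omega1)$ and $\Delta=\|Z_\omega u/p-Z_\omega1/p_0\|_{\tv}\le2$, with $\Delta=0$ if $p=0$. Cauchy--Schwarz gives $p^2\le p_0\,\eta(Z_\omega u^2)$, so $p_0>0$ whenever $p>0$, and $\int p^2/p_0\,d\omega\le\|u\|_2^2$. Because $1$ is a unit vector, $\|\eta(v')v-\eta(v)v'\|_2\le\|v\wedge v'\|$ for all $v,v'$. Hence $pp_0\Delta\le e^{-\varrho T}M^{2n}\|u\|_2$, and
$$
\int(pp_0\Delta)^{1/2}d\omega\le e^{(M-\varrho/2)T}\|u\|_2^{1/2}.
$$
Write $p\Delta=(pp_0\Delta)^{1/3}(p^2/p_0)^{1/3}\Delta^{2/3}$ and apply H\"older's inequality:
$$
\int p\Delta\,d\omega\le2e^{(2M-\varrho)T/3}\|u\|_2\le2e^{-\varrho T/4}\|u\|_2 .
$$
To conclude, condition on the record up to time $t-T$ and take $u=\pi_{t-T}$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
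For large $r$, Lemma \ref{lem:sum} applies with $p=\delta/4$. Then $(1+\delta)(1-p)\ge1+\delta/2$, while $T^{-1}\le\ell$ and $\kappa T=\ell/\log r=o(\ell)$. Hence
\begin{equation}\label{eq:bias}
|\W|\le\epsilon^{-\delta/2},\qquad\int_{\Omega_t}\|\gamma_\omega-\gamma_\omega^\W\|_{\tv}\,d\omega\le\epsilon^{1+\delta/4}.
\end{equation}
By Lemma \ref{lem:norm} the mean error is at most $4\epsilon^{1+\delta/4}\le\epsilon$, which proves (1).

We have $2t_ie^{-\kappa t_i}\le1/\kappa$, and $\sup_q\bar g_q\le\sqrt\kappa$ for large $r$. So $\beta_w\le2^{-|\bj|}\kappa^{-(n+1)/2}$, and $\beta_w\le2t_{i_k}$ for each $k$. Every $w\in\W$ therefore satisfies
\begin{equation}\label{eq:range}
|\bj|\le D:=\lfloor3\ell\rfloor,\qquad n+1\le4\ell/\log\kappa=o(\ell),\qquad\max_ki_k\le C\ell .
\end{equation}
In particular the list in Algorithm \ref{alg:filter} is empty after $C\ell$ events, and the algorithm can then stop. Locating a gap and evaluating its Legendre polynomials by their recurrence costs $C\ell$. The total cost is at most $C\ell^2(1+|\W|)\le\epsilon^{-\delta}$, which proves (2).

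With $M$ marks, $G(p)\le M^{3/2}$. Take $p=2\log\log\kappa/\log\kappa$. Then $p^2\kappa^p=4(\log\log\kappa)^2\to\infty$, so Lemma \ref{lem:sum} gives the bound on $\log|\W|$ in (3). A record with $n$ events determines $\bi$ and $\mathbf{q}$. Each step of the algorithm thus handles at most
$$
\binom{D+n+1}{n+1}\le(D+1)\binom{D+n}{n}
$$
strings. The number of events is dominated by a Poisson variable of mean $T$. By \eqref{eq:binom} with $z=\sqrt{T/D}$, the expectation of $\binom{D+n}{n}$ is at most $e^{Dz+T/z}=e^{2\sqrt{DT}}$. This proves (3).
\end{proof}

We note one more consequence. An admissible cell has $|I_\bi|\le\prod_ke^{t_{i_k}}\le e^{2T}$. So Lemma \ref{lem:slice}, Cauchy--Schwarz and \eqref{eq:range} give
\begin{equation}\label{eq:psi}
\int_{\Omega_t}|\Psi_w|\,d\omega\le C\ell^3e^{2T}=e^{o(\ell)},\qquad w\in\W .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:offline}]
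Let $\tau_{0:n}$ be uniform on $I_\bi$ and independent of the signal, and put $s_k=\tau_0+\cdots+\tau_{k-1}\le2T$. Then
$$
c_w(\varphi)=\E\Big[\prod_{k=0}^nL_{i_kj_k}(\tau_k)\times\varphi(X_{s_{n+1}})\prod_{k=1}^ng_{q_k}(X_{s_k})\exp\Big\{-\int_0^{s_{n+1}}\lambda(X_s)ds\Big\}\Big].
$$
The first product has second moment one. The piecewise constant Euler scheme with step $\Delta$ has mean square error at most $C\Delta$ at each time in $[0,2T]$. Given $\tau_{0:n}$, substituting it changes the remaining factor by at most $C^{n+1}\Delta$ in mean square, and $C^{n+1}=e^{o(\ell)}$ by \eqref{eq:range}.

By \cite[Theorem 3.1]{giles}, a bias $\mathcal{O}(\Delta^{1/2})$, level variances $\mathcal{O}(\Delta)$ and a cost per sample $\mathcal{O}(\Delta^{-1})$ yield root mean square error $\epsilon'$ at cost $\mathcal{O}(\epsilon'^{-2}\log^2\epsilon')$. After rescaling, this applies to each entry of the table with an extra factor $e^{o(\ell)}$ in the cost. By \eqref{eq:psi} and Lemma \ref{lem:norm} it suffices to take $\epsilon'=\epsilon e^{-o(\ell)}/|\W|$. The total cost is $|\W|^3\epsilon^{-2}e^{o(\ell)}=\mathcal{O}(\epsilon^{-2-4\delta})$.
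\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:size}]
Let $T=\min\{t,8\ell/\varrho\}$, so that $r/9\le\ell/T\le r$. Form $\W$ for this horizon, with $a=1$. It is the same set for every model in the class. By Theorem \ref{thm:upper},
$$
\log|\W|\le(2+3\delta+o(1))\,\ell\log\log r/\log r .
$$
Suppose that $T=t$. Then $\gamma^\W_\omega/\gamma_\omega(1)$ lies in the span of $\{c_w\}_{w\in\W}$, and by \eqref{eq:bias} its mean distance from $\pi_t$ is at most $\epsilon^{1+\delta/4}$. Hence $\mathsf{D}\le|\W|$. The entries of the table are bounded by $2M^{n/2}=e^{o(\ell)}$. By \eqref{eq:psi} and Lemma \ref{lem:norm}, rounding them to multiples of $\epsilon^2$ adds at most $\epsilon^2e^{o(\ell)}$ to the error bound. Hence $\mathsf{H}\le C\ell|\W|$.

Suppose that $T<t$. Then $\varrho\ge8r/9\ge16M$, and Lemma \ref{lem:forget} lets us replace $\pi_t$ by $\pi_t'$ at a loss of $8\epsilon^2$. Apply the previous construction to $\pi_t'$. The law of the record on $[t-T,t]$ is at most twice its stationary law, so the other errors at most double. The same bounds on $\mathsf{D}$ and $\mathsf{H}$ follow. Finally, $\delta$ is arbitrary.
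\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:learn}]
Here $\ell=\log N$, and $r=\ell/T\in[r_0,\ell]$ if $c$ is small. The record of an example has density $\gamma_\omega(1)/(2T)\le M^n/(2T)$ with respect to $d\tau_{0:n}\,\nu^{\otimes n}$ on $\{\sum_k\tau_k\le2T\}$. This set contains every admissible cell. For that measure the $\Psi_w$ are orthogonal, with squared norm $|I_\bi|$. Therefore $\E\widehat c_w(\varphi)=c_w(\varphi)$, and by \eqref{eq:bias} the integrated bias is at most $1/N$.

Fix an admissible cell of order $n$, and let $\W_\bi$ be the set of words in $\W$ with this cell. For $\omega\in\Omega_{t,\bi}$, $\widehat\gamma_\omega(\varphi)$ is the mean of $N$ independent copies of $2T|I_\bi|^{-1}V^1\sum_{w\in\W_\bi}\Psi_w(\omega)\Psi_w(\omega^1)$. By orthogonality,
$$
\mathrm{Var}(\widehat\gamma_\omega(\varphi))\le\frac{2TM^n}{N|I_\bi|}\sum_{w\in\W_\bi}\Psi_w(\omega)^2 .
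$$
By \eqref{eq:range} and \eqref{eq:binom}, $|\W_\bi|\le M^ne^{Dz}(2/z)^{n+1}$ for any $z\in(0,1]$. Lemma \ref{lem:slice} and Cauchy--Schwarz now give
$$
\int_{\Omega_{t,\bi}}\E|\widehat\gamma_\omega(\varphi)-\gamma^\W_\omega(\varphi)|\,d\omega
\le v_\bi\Big(\frac{2TM^n(2D+1)|\W_\bi|}{N|I_\bi|}\Big)^{1/2}
\le\sqrt{\frac rN}\,e^{Dz/2}\Big(\frac{C}{\sqrt z}\Big)^{n+1}|I_\bi|^{1/2}.
$$
For any $x>0$, admissibility and \eqref{eq:geo} with $p=1/2$ show that the sum of $|I_\bi|^{1/2}$ over the admissible cells of order $n$ is at most $e^{xT}(C/\sqrt x)^{n+1}$. The sum of the last display over all cells is thus at most
$$
\sqrt{r/N}\,e^{Dz/2+xT}\sum_{n\ge0}\big(C_1/\sqrt{xz}\big)^{n+1}.
$$
With $z=r^{-1/2}$ and $x=4C_1^2r^{1/2}$, this is at most $N^{-1/2}e^{C\sqrt{T\ell}}$. The same argument applies with $V=\varphi=1$, which gives the claim about the law of the record. Lemma \ref{lem:norm} gives the claim about the filter.
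\end{proof}

\subsection{A Family of Reversible Signals}

Both lower bounds are first built as linear systems. The following lemma turns such a system into a reversible signal.

\begin{lem}\label{lem:embed}
Let $J,\Lambda_0,\Lambda_1$ be symmetric operators on a Euclidean space $\mathsf{E}$, and let $R>0$. Suppose that $J^2=I$, $J\Lambda_0=\Lambda_0J$, $\Lambda_0\ge2R$ and $\|\Lambda_1\|\le R$, and put $\Lambda=\Lambda_0+\Lambda_1$. Then there are a signal with generator $\mathcal{L}$, reversible with respect to a probability measure $\eta$, a function $z:\mathsf{X}\to\{\pm1\}$, and functions $\xi_h$ that are linear in $h\in\mathsf{E}$, such that
$$
e^{\tau\mathcal{L}}\xi_h=\xi_{e^{-\tau\Lambda}h},\qquad z\,\xi_h=\xi_{Jh},\qquad\eta(\xi_h)=0 .
$$
They have the following further properties.
\begin{enumerate}
\item If $e$ is a unit vector with $Je\perp e$, then $\eta(\sgn(\xi_e)\xi_h)=\sqrt{2/\pi}\,\langle e,h\rangle$.
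\item If $|h|\le1$, then $\|\xi_h-\cl(\xi_h)\|_{L^2(\eta)}\le C\exp\{-1/(16|h|^2)\}$.
\item If $\Lambda_0\ge3R$, then the spectral gap is at least $R$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Pi_z$ be the projection onto the eigenspace $\mathsf{E}_z$ of $J$, for $z=\pm1$. The state is a pair $(z,x)$ with $x\in\mathsf{E}_z$. Under $\eta$, $z$ is uniform and $x$ is standard Gaussian in $\mathsf{E}_z$. The sign $z$ flips at rate $R$. Between flips,
$$
dx=-A_zx\,dt+(2A_z)^{1/2}dW,\qquad A_z=\Pi_z\Lambda\Pi_z-R\ge0\ \text{ on }\mathsf{E}_z .
$$
Let $C_z=-R^{-1}\Pi_{-z}\Lambda_1\Pi_z$, a contraction from $\mathsf{E}_z$ to $\mathsf{E}_{-z}$. At a flip from $z$, the point $x$ is replaced by a draw from $\mathcal{N}(C_zx,I-C_zC_z^*)$.

The diffusion part is reversible because $A_z$ is symmetric. Under $\eta$, the points before and after a flip are jointly Gaussian, each standard, with cross-covariance $C_z$. Since $C_{-z}=C_z^*$, the jump part is reversible too. Put $\xi_h(z,x)=\sqrt2\langle h,x\rangle$. Then $z\xi_h=\xi_{Jh}$ and $\eta(\xi_h)=0$. Using $\Pi_{-z}\Lambda_0\Pi_z=0$,
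$$
\mathcal{L}\xi_h(z,x)=\sqrt2\,\langle h,-A_zx+R(C_zx-x)\rangle=-\sqrt2\,\langle h,\Lambda x\rangle=-\xi_{\Lambda h}(z,x).
$$

Given $z$, the $\xi_h$ are centered Gaussian with covariances $2\langle\Pi_zh,\Pi_zh'\rangle$. If $Je\perp e$ then $\xi_e$ has conditional variance one, and averaging over $z$ gives (1). Property (2) follows from Cauchy--Schwarz and $\eta(|\xi_h|>1)\le2\exp\{-1/(4|h|^2)\}$. For (3), the functions of $z$ form an invariant subspace on which $-\mathcal{L}$ has eigenvalues $0$ and $2R$. On its orthogonal complement $-\mathcal{L}\ge R$, by $A_z\ge R$ and the Gaussian Poincar\'e inequality.
\end{proof}

We use the lemma on a tree. Given integers $m,n\ge1$, let $\mathsf{E}$ have an orthonormal basis $\{e_v,f_v\}$, indexed by the strings $v$ over $\{1,\dots,m\}$ of length $|v|\le n$. Let $J$ exchange $e_v$ and $f_v$. Split $\mathsf{E}$ into the following \emph{blocks}:
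\begin{itemize}
\item the span of $e_v,f_{v1},\dots,f_{vm}$, for each $|v|<n$, at level $|v|$;
\item the line of $f_\emptyset$, at level $-1$, and the line of $e_v$, for each $|v|=n$, at level $n$.
\end{itemize}
We shall choose $\Lambda$ to preserve every block. The operator $J$ changes the level of each basis vector by exactly one. For $|v|=n$, the vector $f_v$ is at level $n-1$. Reaching it from $e_\emptyset$ thus takes at least $n-1$ factors $J$, and with exactly that many there is only one route:
\begin{equation}\label{eq:tree}
\langle f_v,e^{-u_n\Lambda}J\cdots Je^{-u_1\Lambda}e_\emptyset\rangle=\prod_{k=1}^n\langle f_{v_{1:k}},e^{-u_k\Lambda}e_{v_{1:k-1}}\rangle,\qquad u_1,\dots,u_n\ge0 .
\end{equation}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:size}}

Fix $\delta\in(0,1)$ and set
$$
m=\Big\lfloor\Big(\frac{\log r}{\log\log r}\Big)^2\Big\rfloor,\qquad n=\Big\lfloor\frac{(1-\delta)\ell}{\log r}\Big\rfloor,\qquad K=m^n .
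$$
Then $n\sqrt m=o(\ell)$ and
\begin{equation}\label{eq:K}
\log K=(2-2\delta+o(1))\,\ell\,\frac{\log\log r}{\log r}=o(\ell).
\end{equation}
We show that $\mathsf{D}\ge K$ and $\mathsf{H}\ge K$ for large $r$. Since $\delta$ is arbitrary, this suffices.

\emph{Step 1: the model.} Let $\alpha_b=3re^{b/\sqrt m}$ for $0\le b\le m$. Let $\Lambda_0$ multiply both $e_v$ and $f_v$ by $\alpha_b$, where $b$ is the last letter of $v$, and $b=0$ for $v=\emptyset$. Let the only non-zero entries of the symmetric operator $\Lambda_1$ be those linking $e_v$ and $f_{vb}$, all equal to $-r/\sqrt m$. Then $\|\Lambda_1\|=r$, and Lemma \ref{lem:embed} with $R=r$ gives a signal with gap at least $r\ge\varrho$. Take $\mu=\eta$ and $\lambda=1$. A mark is a pair $(y,y')$ of conditionally independent signs, with means $z/2$ and $\sgn(\xi_{e_\emptyset})/2$. This model is in $\mathcal{R}(M,\varrho)$.

\emph{Step 2: one gap identifies one letter.} For $|v|<n$ put $k_{v,b}(u)=\langle f_{vb},e^{-u\Lambda}e_v\rangle$ and $G_v(s)=\langle e_v,(s+\Lambda)^{-1}e_v\rangle$. Note that $G_v(s)\ge(s+\|\Lambda\|)^{-1}$. The $f_{vb}$ coordinate of the equation $(s+\Lambda)x=e_v$ shows that
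$$
\int_0^\infty e^{-su}k_{v,b}(u)\,du=\frac{r}{\sqrt m}\,\frac{G_v(s)}{s+\alpha_b}.
$$
The Cauchy matrix $\big((\alpha_j+\alpha_b)^{-1}\big)_{1\le j,b\le m}$ has an inverse with entries
$$
Q_{bj}=\frac{4\alpha_b\alpha_j}{\alpha_b+\alpha_j}\prod_{l\ne b}\frac{\alpha_b+\alpha_l}{\alpha_b-\alpha_l}\prod_{l\ne j}\frac{\alpha_j+\alpha_l}{\alpha_j-\alpha_l}.
$$
Each of the two products has absolute value at most
$$
\prod_{l\ge1}\coth^2\Big(\frac{l}{2\sqrt m}\Big)\le\exp\Big\{4\sqrt m\int_0^\infty\log\coth x\,dx\Big\}=e^{C\sqrt m},
$$
so $|Q_{bj}|\le re^{C\sqrt m}$. The functions $F_{v,b}(u)=\sqrt m\,r^{-1}\sum_{j=1}^mQ_{bj}G_v(\alpha_j)^{-1}e^{-\alpha_ju}$ therefore satisfy
\begin{equation}\label{eq:dual}
\int_0^\infty F_{v,b}(u)k_{v,b'}(u)\,du=\mathbb{I}_{\{b=b'\}},\qquad|F_{v,b}(u)|\le re^{C\sqrt m}e^{-3ru}.
\end{equation}

\emph{Step 3: $n$ gaps identify a string.} Suppose that there are at least $n$ events in $[0,t]$. Let the last $n$ be at times $\sigma_1<\dots<\sigma_n$, with marks $(y_k,y_k')$. Put $\sigma_{n+1}=t$ and $u_k=\sigma_{k+1}-\sigma_k$. For $|v|=n$ define
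$$
\Phi_v=2^n\sqrt{\pi/2}\;y_1'\prod_{k=2}^ny_k\prod_{k=1}^ne^{u_k}F_{v_{1:k-1},v_k}(u_k),
$$
and put $\Phi_v=0$ if there are fewer events. By \eqref{eq:dual},
\begin{equation}\label{eq:Phi}
\|\Phi_v\|\le(re^{C\sqrt m})^n\le e^{(1-\delta)\ell+o(\ell)} .
\end{equation}
The event times are independent of the signal, and $u_{1:n}$ has density $e^{-\sum_ku_k}$ on $\{\sum_ku_k\le t\}$. Lemma \ref{lem:embed} and \eqref{eq:tree} give, for $|v'|=n$,
$$
\E[\Phi_v\,\xi_{f_{v'}}(X_t)]=\int_{\sum_ku_k\le t}\ \prod_{k=1}^nF_{v_{1:k-1},v_k}(u_k)\,k_{v'_{1:k-1},v'_k}(u_k)\,du_{1:n}.
$$
Over all of $(0,\infty)^n$ the integral would be $\mathbb{I}_{\{v=v'\}}$; if $v\ne v'$, apply \eqref{eq:dual} at the first letter where they differ. We have $|k_{v,b}|\le1$ and $rt\ge\ell$. So the omitted part is at most $e^{-2rt}e^{Cn\sqrt m}\le e^{-2\ell+o(\ell)}$.

\emph{Step 4: conclusion.} For $\theta\in[-1,1]^K$ let $h_\theta=(\ell\sqrt K)^{-1}\sum_{|v|=n}\theta_vf_v$, so that $|h_\theta|\le1/\ell$, and let $\varphi_\theta=\cl(\xi_{h_\theta})$. Let $F$ be a function of the record with $\E|F-\pi_t(\varphi_\theta)|\le\epsilon$. By Step 3 and Lemma \ref{lem:embed}(2),
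\begin{equation}\label{eq:decode}
\big|\ell\sqrt K\,\E[\Phi_vF]-\theta_v\big|\le Ke^{-2\ell+o(\ell)}+\ell\sqrt K\,\|\Phi_v\|\big(\epsilon+Ce^{-\ell^2/16}\big)<\frac1{2K}
\end{equation}
for large $r$, where the last inequality uses \eqref{eq:K} and \eqref{eq:Phi}. Thus one function $F$ can serve at most one $\theta\in\{\pm1\}^K$, and $\mathsf{H}\ge K$.

Now let $\widetilde\pi$ take values in a linear space of measures, with $\E\|\widetilde\pi-\pi_t\|_{\tv}\le\epsilon$. Let $\varphi_{v'}$ be the test function of the coordinate vector $v'$. By \eqref{eq:decode}, the $K\times K$ matrix with entries $\E[\Phi_v\widetilde\pi(\varphi_{v'})]$ is strictly diagonally dominant, and so invertible. Its rank is at most the dimension of the space. Hence $\mathsf{D}\ge K$.\qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:learn}}

It suffices to treat $M=2$. Let $n\ge400T$ and $\bar m\ge1$ be integers, to be chosen in Step 5. Put $d=13\bar m$, $m=2d$, $\alpha=0.3\,n/T$ and $K=\bar m^n$. All constants in this proof are absolute.

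\emph{Step 1: the model.} Index the coordinates of $\R^{m+1}$ by $j\in\{d,\dots,3d\}$. Let $\Lambda'=\mathrm{diag}(\alpha j)$, let $e$ be the unit vector with equal positive entries, and fix an orthonormal basis $f_1,\dots,f_m$ of $e^\perp$. On each block of level $0,\dots,n-1$, let $\Lambda$ act as $\Lambda'$, with $e_v$ and $f_{vb}$ identified with $e$ and $f_b$. On the remaining lines let $\Lambda=2\alpha d$. Lemma \ref{lem:embed} applies with $R=\alpha d$ and $\Lambda_0=2R$.

Take $\mu=(1+\sgn\,\xi_{e_\emptyset})\eta$, $\lambda=1$, and marks $y=\pm1$ with $g=1+yz/2$. This model is in $\mathcal{R}(2,0)$. For a record in $\Omega_t$ with $j$ events, $\gamma_\omega(1)\ge2^{-j}e^{-t}$ and
\begin{equation}\label{eq:amp}
\gamma_\omega(\xi_h)=\sqrt{2/\pi}\,e^{-t}A_h(\omega),\quad
A_h(\omega)=\big\langle h,e^{-\tau_j\Lambda}(I+\tfrac12y_jJ)\cdots(I+\tfrac12y_1J)e^{-\tau_0\Lambda}e_\emptyset\big\rangle .
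\end{equation}

\emph{Step 2: the perturbations.} Let $\mathsf{T}_k$ be the Chebyshev polynomial of degree $k$. For $1\le b\le\bar m$ put
$$
P(u)=(1-u)\sum_{j=d}^{2d}\binom{2d}{j}u^j(1-u)^{2d-j},\qquad P_b(u)=P(u)\,\mathsf{T}_{12b}(2u-1).
$$
The polynomial $P_b$ contains only the powers $u^d,\dots,u^{3d}$, vanishes at $u=1$, and is bounded by one on $[0,1]$. Let $h_b$ be its vector of coefficients, multiplied by $\sqrt{m+1}$. Then
$$
h_b\in e^\perp,\qquad|h_b|\le C^{\bar m},\qquad\langle h_b,e^{-\tau\Lambda'}e\rangle=P_b(e^{-\alpha\tau}).
$$
For $0\le k<n$, identify level $k$ with $(e^\perp)^{\otimes k}\otimes\R^{m+1}$, and identify level $n$ with $(e^\perp)^{\otimes n}\otimes\R e$. For $x\in(e^\perp)^{\otimes k}$ with $k\ge1$, the operator $J$ exchanges $x$, at level $k-1$, with $x\otimes e$, at level $k$. For $\bb\in\{1,\dots,\bar m\}^n$ let $h_\bb=h_{b_1}\otimes\cdots\otimes h_{b_n}$, at level $n-1$. We claim that, on records with $j$ events,
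\begin{equation}\label{eq:three}
A_{h_\bb}=0\ \text{ if }j<n-1,\qquad
A_{h_\bb}=\prod_{k=1}^{n-1}\frac{y_k}2\prod_{k=1}^nP_{b_k}(e^{-\alpha\tau_{k-1}})\ \text{ if }j=n-1,\qquad
|A_{h_\bb}|\le3^j\ \text{ always}.
\end{equation}
The first two statements follow from \eqref{eq:tree} and the discussion before it.

For the third, let $x(s)=e^{-s\Lambda'}e$ and $x^\perp(s)=x(s)-\langle e,x(s)\rangle x(0)$, where $\langle e,x(s)\rangle\in[0,1]$. Call a vector \emph{elementary} if it is $f_\emptyset$, or if it has the form $x^\perp(s_1)\otimes\cdots\otimes x^\perp(s_k)\otimes x(s)$ at level $k$, with $s=0$ when $k=n$. Such vectors have three properties.
\begin{itemize}
\item The operator $e^{-\tau\Lambda}$ sends an elementary vector to an elementary vector times a number in $[0,1]$.
\item The operator $J$ sends it to a combination of at most three elementary vectors, with coefficients in $[-1,1]$. To see this, split the last factor as $x^\perp(s)+\langle e,x(s)\rangle e$. The first part moves up and is elementary. The second part moves down, and gives $f_\emptyset$ if $k=0$, and otherwise two elementary vectors on expanding $x^\perp(s_k)$. Also $Jf_\emptyset=x(0)$.
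\item Its inner product with $h_\bb$ is zero or a product of values of the $P_{b_k}$ on $[0,1]$, and so is bounded by one.
\end{itemize}
Since $e_\emptyset$ is elementary, \eqref{eq:amp} gives $|A_{h_\bb}|\le(5/2)^j$. This proves \eqref{eq:three}.

\emph{Step 3: neighboring hypotheses are hard to distinguish.} For $\theta\in\{\pm1\}^K$ put
$$
h_\theta=\varsigma\sum_\bb\theta_\bb h_\bb,\qquad\varsigma^2=N^{-1}C_1^{-n}(n/T)^{n-1},\qquad\varphi_\theta=\tfrac12\cl(\xi_{h_\theta}),
$$
where $C_1\ge1$. Let the labels take the values $\pm1$, with conditional mean $\varphi_\theta(X_U)$. The choices in Step 5 will ensure that $|h_\theta|\le N^{-1/4}$. The law of $X_t$ is at most $2\eta$. So, by Lemma \ref{lem:embed}(2), removing $\cl$ changes $\pi_t(\varphi_\theta)$ by at most $Ce^{-c\sqrt N}$ in $L^2$. By \eqref{eq:amp} and \eqref{eq:three}, for $t\le2T$,
$$
\E[\pi_t(\xi_{h_\bb})^2]=\int_{\Omega_t}\frac{\gamma_\omega(\xi_{h_\bb})^2}{\gamma_\omega(1)}\,d\omega\le\sum_{j\ge n-1}\frac{(36T)^j}{j!}\le2\Big(\frac{200T}{n}\Big)^{n-1}.
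$$
The law of the record does not depend on $\theta$. Two signs with means $u,u'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(u-u')^2$. Hence, if $\theta$ and $\theta'$ differ in one coordinate, the relative entropy between the laws of the $N$ examples is at most
$$
CN\big\{\varsigma^2(200T/n)^{n-1}+e^{-c\sqrt N}\big\}.
$$
Fix $C_1$ so that this is at most $1/2$ for large $N$. Let $\theta$ be uniform on $\{\pm1\}^K$. By Pinsker's inequality, as in Assouad's lemma \cite[Chapter 2]{tsybakov}, every test of a coordinate $\theta_\bb$ then errs with probability at least $1/4$.

\emph{Step 4: the loss.} Consider records with $n-1$ events whose gaps satisfy $e^{-\alpha\tau_{k-1}}=\cos^2(\vartheta_k/2)$ with $\vartheta_k\in[\pi/4,\pi/3]$. For these records $\alpha\tau_{k-1}\in[0.15,0.3]$, so the total duration lies in $[T/2,T]$. They also satisfy
$$
P(e^{-\alpha\tau_{k-1}})\ge c,\qquad d\tau_{k-1}/d\vartheta_k\ge cT/n,\qquad e^{-t}\ge e^{-n}.
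$$
By \eqref{eq:amp} and \eqref{eq:three}, $\gamma_\omega(\frac12\xi_{h_\theta})$ is the product of
$$
F_\theta(\vartheta)=\sum_\bb\theta_\bb\prod_{k=1}^n\cos(12b_k\vartheta_k)
$$
and a factor that does not depend on $\theta$ and has absolute value at least $c^n\varsigma$. Given any estimator $\widehat\pi$, let $\widehat F$ be $\gamma_\omega(1)\widehat\pi$ divided by this factor. Let $\|\cdot\|_p$ refer to the uniform probability measure on the variables $(\vartheta,y)$. Bounding the supremum over $t$ below by $T^{-1}\int_{T/2}^Tdt$, and the worst case by the average over $\theta$, the worst-case error of $\widehat\pi$ is at least
\begin{equation}\label{eq:loss}
c^n\varsigma\,(T/n)^{n-1}\,\E\|\widehat F-F_\theta\|_1-Ce^{-c\sqrt N}.
\end{equation}

Let $\theta'$ be a conditionally independent copy of $\theta$ given the examples, and put $\Delta=F_\theta-F_{\theta'}$. The triangle inequality gives $\E\|\widehat F-F_\theta\|_1\ge\frac12\E\|\Delta\|_1$. The products of cosines are orthogonal, with mean square $2^{-n}$. By Step 3, $\mathbb{P}(\theta'_\bb\ne\theta_\bb)\ge1/4$, and so $\E\|\Delta\|_2^2\ge2^{-n}K$. Both $\theta$ and $\theta'$ are uniform, so the fourth moment bound for sums of independent signs gives $\E\|\Delta\|_4^4\le48K^2$. By H\"older's inequality,
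$$
\E\|\Delta\|_1\ge\frac{(\E\|\Delta\|_2^2)^{3/2}}{(\E\|\Delta\|_4^4)^{1/2}}\ge\frac{2^{-3n/2}\sqrt K}{7}.
$$
Substituting in \eqref{eq:loss}, there is a constant $c_1\in(0,1)$ such that
$$
\mathcal{E}(N,T)\ge N^{-1/2}(c_1\bar mT/n)^{n/2}-Ce^{-c\sqrt N}.
$$

\emph{Step 5: the parameters.} Take $\bar m=\lceil e^2n/(c_1T)\rceil$, so that the first term above is at least $N^{-1/2}e^n$. With this choice,
$$
|h_\theta|\le\varsigma KC^{\bar mn}\le N^{-1/2}\exp\{C_2n^2/T\}.
$$
Take $n=\lfloor\{T\log N/(4C_2)\}^{1/2}\rfloor$. Then $|h_\theta|\le N^{-1/4}$, as was required in Step 3. If $1\le T\le c\log N$ with $c$ small enough, then $n\ge400T$ and $N$ is large. Therefore $\mathcal{E}(N,T)\ge\frac12N^{-1/2}e^n$, which gives the stated lower bound.\qed

\end{document}
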